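# DUAL FRAMES THAT GAIN AN ORDER IN CLASSICAL SIGMA-DELTA QUANTIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For frames of size $N$ sampled from a path, Sobolev duals recover a vector from its $r$th order Sigma-Delta quantized coefficients with error $\mathcal O(N^{-r})$. Under the white noise assumption, no dual of a bounded frame has root mean squared error below order $N^{-r-1/2}$. We show that the classical (greedy, non-overloading) scheme admits better linear reconstruction. For each compact set of signals in $\mathbb R^d$, $d\ge2$, that misses a hyperplane through the origin, we construct unit-norm tight frames and duals, called vernier duals, with uniform error $\mathcal O(N^{-r-1})$. On a set with interior, no bounded frame and no decoder achieves a better order. We also construct a smooth frame path on which vernier duals have error $\mathcal O(N^{-r-1}\log^5N)$ for each fixed signal, while Sobolev duals remain at order $N^{-r}$. The gain depends on the frame. For the roots-of-unity frames, $r\ge3$, and signals with a compactly supported Riemann integrable density, Sobolev duals asymptotically minimize the true mean squared error among all duals.

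## 1. Introduction

A vector $x\in\mathbb R^d$ can be digitized by computing its coefficients in a redundant frame of $N$ vectors and passing them through a Sigma-Delta ($\Sigma\Delta$) quantizer. The simplest way to recover $x$ is to sum the quantized coefficients against a dual frame. A redundant frame has many duals, and the accuracy depends on which one is used.

Blum, Lammers, Powell and Yılmaz [3] introduced Sobolev duals for this purpose. They proved that on frames sampled from a piecewise-$C^1$ path, these duals give error $\mathcal O(N^{-r})$ with every stable $r$th order scheme. They also proved that Sobolev duals minimize the mean squared error (MSE) if the state variables are modeled as white noise. In that model no dual of a bounded frame has root MSE below order $N^{-r-1/2}$.

Nonlinear decoders are expected to do better. Thao and Vetterli observed the order $N^{-r-1}$ numerically for consistent reconstruction [16], and proved a lower bound of that order for periodic bandlimited signals [17]. This suggests a gap of half an order between dual frames and arbitrary decoders. We ask whether the gap is real. *When the noise model is replaced by the quantizer itself, is the Sobolev dual still the best dual? If not, how much can another dual gain?*

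Later work has extended Sobolev duals to random frames [9] and developed other duals that attain the order $N^{-r}$ [13]; see the survey [5]. Faster decay has been obtained by changing the quantizer, either by letting $r$ grow with $N$ [12] or by using other noise-shaping schemes [4]. For the classical scheme of fixed order $r\ge2$ and constant inputs, the time-averaged error agrees with the white noise prediction [10]. For $r=1$, equidistribution improves the exponent to $5/4$ on certain frames [2]. For $r=1$ and constant inputs, the MSE has order $N^{-3}$ [8], and the error is $\mathcal O(N^{-2+\varepsilon})$ for almost every input [7]. This last result is the closest precedent for ours. We know of no earlier result in which linear reconstruction for the classical scheme passes the exponent $r+1/2$, either for some $r\ge2$ or uniformly on an open set of signals.

**Overview.** We show that a dual frame can gain a full order over the Sobolev dual, and that it cannot gain more. The following statements concern the classical scheme of Definition 2.1, with step size $\delta$.

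* Let $d\ge2$, and let $K$ be compact and disjoint from a linear subspace of codimension $k$. Theorem 4.1 gives unit-norm tight frames and duals with error $\mathcal O(N^{-r-\frac12-\frac1{2k}})$, uniformly on $K$. For $k=1$ this is $\mathcal O(N^{-r-1})$. Taking $k=d$ beats the white noise prediction on every compact set that omits the origin.
* Theorem 4.3 gives one smooth frame path, and duals for it, with error $\mathcal O(N^{-r-1}\log^5N)$ for every fixed $x$. On the same path the Sobolev error fails to be $o(N^{-r})$ for almost every $x$.
* Theorem 5.1 is a lower bound for all bounded frames and all decoders. On $\{\|x\|\le1,\ |x_1|\ge1/2\}$, for $d\ge2$ and large $N$, it identifies the best possible error as $\delta\sqrt d\,(d/N)^{r+1}$, up to constants depending only on $r$. A dual frame attains this error.
* Theorem 6.1 shows that for $r\ge2$, a geometric condition on the path makes the Sobolev dual asymptotically optimal in true MSE, for compactly supported Riemann integrable signal densities. The roots-of-unity path satisfies the condition when $r\ge3$.

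The frames in Section 4 are specially designed, and the gain is proved for noiseless coefficients. We do not know whether the exponent in Theorem 4.1 is optimal for dual frames when $k\ge2$.

Section 2 fixes notation and Section 3 defines vernier duals. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 treats the MSE of Sobolev duals. Two estimates for iterated sums are proved in the Appendix.

## 2. Finite frames and Sigma-Delta quantization

We identify a frame $\{e_n\}_{n=1}^N\subset\mathbb R^d$ with the $d\times N$ matrix $E$ whose columns are the $e_n$. A *dual* is a matrix $F$ with $FE^*=I$. A frame is *bounded* if $\|e_n\|\le1$ for all $n$. The standard basis is $\epsilon_1,\dots,\epsilon_d$, and $x_j=\langle x,\epsilon_j\rangle$. As in [3], a *frame path* is a piecewise-$C^1$ map $E:[0,1]\to\mathbb R^d$ with linearly independent components, such that $E_N=\{E(n/N)\}_{n=1}^N$ is a frame for all large $N$.

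Sequences vanish for $n\le0$. The symbol $\Delta$ denotes the backward difference and also its $N\times N$ matrix. Given $y_n=\langle x,e_n\rangle$, an $r$th order $\Sigma\Delta$ scheme chooses $q_n$ from an alphabet, as a function of $y_n$ and $u_{n-1},\Delta u_{n-1},\dots,\Delta^{r-1}u_{n-1}$. It then defines $u_n$ by
$$\Delta^ru_n=y_n-q_n.$$
The scheme is *stable* on a set of inputs if $|u_n|$ is bounded there independently of $n$ and $N$.

**Definition 2.1.** The *classical scheme* of order $r$ and step size $\delta$ is
$$q_n=Q\Big(y_n+\sum_{i=0}^{r-1}\Delta^iu_{n-1}\Big),\qquad Q(t)=\delta\big(\lfloor t/\delta\rfloor+\tfrac12\big).$$

Here $u_n\in[-\delta/2,\delta/2)$ and $|q_n|\le|y_n|+2^{r-1}\delta$, so bounded inputs use a finite alphabet. For $r=1$ this is [3, Example 3.1], which is a one-bit scheme when $|y_n|<\delta/2$. Unless another scheme is mentioned, $q$ and $u$ refer to the classical one.

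The error is governed by the $r$-fold partial sums of the frame,
$$s_n=\Delta^{-r}e_n=\sum_{i=1}^n\binom{n-i+r-1}{r-1}e_i .$$
The coefficients in this sum add up to $b_n=\binom{n+r-1}{r}\le n^r$. Let $S$ be the matrix with columns $s_n$, and let $G=F\Delta^r$ have columns $g_n$. Then $F$ is a dual if and only if $GS^*=I$. In that case, for every $r$th order scheme,
$$x-Fq=\sum_{n=1}^Nu_ng_n. \tag{2.1}$$

The *Sobolev dual* corresponds to $G=(SS^*)^{-1}S$, which minimizes the operator and Frobenius norms of $G$. (Minimality of the $\ell^\infty\to\ell^2$ norm is also asserted in [3, Theorem 4.3], but it fails, and we do not use it. For $d=r=1$ and $e_n=1$, the Sobolev dual gives $3/(2N+1)$ and the canonical dual gives $1/N$.)

If the $u_n$ were white noise of variance $\sigma^2$, every dual of a bounded frame would have
$$\mathrm{MSE}=\sigma^2\|G\|_{\mathcal F}^2\ge\sigma^2d^2/\|S\|_{\mathcal F}^2\ge\sigma^2d^2N^{-2r-1}.$$

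The true states have a well-known closed form; compare [10]. Put $\psi(t)=t-\lfloor t\rfloor-\frac12$. Its Fourier series $-\sum_{l\ge1}\sin(2\pi lt)/(\pi l)$ converges boundedly to $\psi$ off the integers.

**Lemma 2.2.** *With $\theta_n=(1-b_n)/2$,*
$$u_n=\delta\,\psi\big(\langle x,s_n\rangle/\delta+\theta_n\big).$$
*If $2^r$ divides $n$, then $\theta_n\equiv\frac12\pmod 1$. The output $q$ is determined by the integers $\lfloor\langle x,s_n\rangle/\delta+\theta_n\rfloor$, $1\le n\le N$.*

*Proof.* We have $u_n=\langle x,s_n\rangle-\Delta^{-r}q_n$ and $\Delta^{-r}q_n\in\delta(\mathbb Z+b_n/2)$. Together with $u_n\in[-\delta/2,\delta/2)$, this gives the formula for $u_n$ and expresses $\Delta^{-r}q_n$ through the stated integer. The number $b_n=\frac nr\binom{n+r-1}{r-1}$ is even when $2^r\mid n$. $\square$

In particular, for a bounded frame, $q$ is constant on every open radial segment of length $\delta/(2N^r)$ that starts at the origin. So no decoder has uniform error $o(N^{-r})$ on a ball about the origin, and a uniform improvement of [3] must exclude some signals.

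## 3. Vernier duals

**Definition 3.1.** Let $I_1,\dots,I_d$ be disjoint sets of multiples of $2^r$ in $\{1,\dots,N\}$. Let $w_n\ge0$ be weights that sum to one on each $I_j$. Suppose that the vectors $a_j=\sum_{n\in I_j}w_ns_n$ form a basis, with dual basis $a_j'$. The associated *vernier dual* is $F=G\Delta^{-r}$, where $g_n=w_na_j'$ for $n\in I_j$, and $g_n=0$ for all other $n$.

This is a dual because $GS^*=\sum_ja_j'a_j^*=I$. By (2.1) and Lemma 2.2,
$$x-Fq=\delta\sum_{j=1}^d\Big[\sum_{n\in I_j}w_n\,\psi\big(\tfrac12+\langle x,s_n\rangle/\delta\big)\Big]a_j'. \tag{3.1}$$

Our plan is to drive $s_n$ out to distance about $N^r$ and then move it very slowly. The phases in (3.1) then cross the thresholds in small steps, and each bracket is much smaller than an average of independent noise.

Averaging over a dither is an old idea [15]. A frame provides no additive dither, however, since the slow motion is multiplied by the unknown $x$. We handle the unknown scale with a bandlimited weight, as in Widrow's quantization theorem [18].

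Write $\beta_k=\frac12+\frac1{2k}$. We use the following discrepancy bound.

**(D)** *If $\mu$ is an absolutely continuous probability measure on a cube in $\mathbb R^k$ and $m\ge1$, then some probability measure on at most $m$ points of the cube differs from $\mu$ by at most $C_km^{-\beta_k}$ on every half-space.*

For $k=1$ one takes quantiles. For $k\ge2$, (D) is the standard consequence, by repeated halving, of Matoušek's bound $C_kn^{1/2-1/(2k)}$ for the discrepancy of $n$ points with respect to half-spaces [14].

**Lemma 3.2.** *For each $k\ge1$ and all large $M$, there are points $p_0,\dots,p_M\in\mathbb R^k$ and weights $w_1,\dots,w_M\ge0$ such that*
$$p_0=p_M=0,\qquad\|p_m-p_{m-1}\|\le M^{-1/(2k)},\qquad\sum_mw_m=1,\qquad\sum_mw_mp_m=0,$$
*and, for all $\theta\in\mathbb R$ and $\|\xi\|\ge1$,*
$$\Big|\sum_mw_m\psi(\theta+\langle\xi,p_m\rangle)\Big|\le C_k\|\xi\|M^{-\beta_k}. \tag{3.2}$$

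*Proof.* Fix a Schwartz function $W\ge0$ of integral one whose Fourier transform is supported in the open unit ball. The Fourier series of $\psi$ gives
$$\int\psi(\theta+\langle\xi,p\rangle)W(p)\,dp=0\qquad(\|\xi\|\ge1).$$
For $\nu\in\mathbb Z^k$, let $W_\nu$ be the mass of $W$ on $\nu+[0,1]^k$. Keep the cubes with $\|\nu\|\le T=M^{1/(4k)}$. The others have total mass $\mathcal O(1/M)$.

Choose $c>0$, depending only on $k$, so that the numbers $m_\nu=\lfloor cM(1+\|\nu\|)^{-k-1}\rfloor$ sum to at most $M/4$. For large $M$ they are positive on the kept cubes. On each kept cube, use (D) to replace $W\,dp$ by a measure of the same mass on at most $m_\nu$ points.

On a unit cube, $\langle\xi,p\rangle$ ranges over an interval of length at most $\sqrt k\|\xi\|$. There $\psi(\theta+\cdot)$ has variation at most $3\sqrt k\|\xi\|$. Integration by parts therefore bounds the total change in the integral by
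$$C_k\|\xi\|\sum_{\|\nu\|\le T}W_\nu m_\nu^{-\beta_k}+\mathcal O(1/M)\le C_k'\|\xi\|M^{-\beta_k}.$$
Normalize the weights, and translate the points so that their weighted mean is zero. The translation only changes $\theta$, so (3.2) holds.

It remains to order the points. Together with the origin, they lie in a cube of side $\mathcal O(T)$. Cut it into about $M$ congruent subcubes and visit these in serpentine order. This gives a closed tour of length $\mathcal O(TM^{1-1/k})$. Inserting at most $M/2$ points of weight zero makes every step $\mathcal O(M^{-3/(4k)})$. Finally, pad the list with copies of the origin of weight zero. $\square$

To steer $s_n$ with unit vectors we use the Prouhet–Thue–Morse signs [1], defined by
$$\sum_{0\le i<2^{r-1}}\sigma_iz^i=\prod_{0\le j\le r-2}(1-z^{2^j}).$$
The *block* $B(e,L)$ consists of $L$ copies of $\sigma_0e$, then $L$ copies of $\sigma_1e$, and so on. Its length is $2^{r-1}L$. Put $\alpha_r=2^{(r-1)(r-2)/2}$.

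**Lemma 3.3.** *Suppose that $e_1,\dots,e_n$ is a concatenation of blocks $B(v_i,L_i)$. Then $s_n=\alpha_r\sum_iL_i^rv_i$.*

*Proof.* The generating polynomial of the signs in $B(e,L)$ is
$$\frac{1-z^L}{1-z}\prod_{0\le j\le r-2}(1-z^{2^jL})=(1-z)^{r-1}A(z),$$
where $A$ is a polynomial of degree $2^{r-1}L-r$ with $A(1)=\alpha_rL^r$. Summing $r$ times gives $A(z)/(1-z)$, whose coefficients equal $A(1)$ from degree $2^{r-1}L-r$ onward. So the block contributes $\alpha_rL^re$ to $s_n$ at its last index and at all later indices. The claim follows by linearity. $\square$

## 4. Signal reconstruction with vernier duals

**Theorem 4.1.** *Let $r\ge1$, $d\ge2$ and $\delta,\kappa>0$. Let $P$ be the orthogonal projection onto a subspace of dimension $k\ge1$. For every $N\ge N_0(r,d,\delta/\kappa)$ there are a unit-norm tight frame of $N$ vectors in $\mathbb R^d$ and a vernier dual $F$ such that the classical scheme satisfies*
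$$\|x-Fq\|\le C_{r,k}\,\frac{\|Px\|}{\kappa}\,\delta\sqrt d\,\Big(\frac dN\Big)^{r+\frac12+\frac1{2k}}\qquad\text{whenever }\|Px\|\ge\kappa .$$
*For every $r$th order scheme and every $x$, the same dual satisfies $\|x-Fq\|\le C_r\sqrt d\,(d/N)^r\|u\|_\infty$.*

*Proof.* Let $M$ be the largest even integer with $2^{r+2}dM\le N$. Take $p_m$ and $w_m$ from Lemma 3.2, identifying $\mathbb R^k$ with the range of $P$. Put
$$v_m=\frac{\delta}{2\alpha_r\kappa}(p_m-p_{m-1}).$$
For large $N$ we have $\|v_m\|^2\le1/d$. For $1\le j\le d$, choose $z_{jm}\in\operatorname{span}(\epsilon_j,\epsilon_{j+1})$ orthogonal to $v_m$, with $\|z_{jm}\|^2=1-\|v_m\|^2$. Here $\epsilon_{d+1}=\epsilon_1$. The vectors $v_m\pm z_{jm}$ have norm one.

The frame begins with $d$ rounds. Round $j$ consists of

1. the block $B(\epsilon_j,M)$;
2. for $m=1,\dots,M$, the pair of blocks $B(v_m+z_{jm},1)$, $B(v_m-z_{jm},1)$;
3. the block $B(-\epsilon_j,M)$.

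Each round has $2^{r+1}M$ vectors. The frame operator of all the rounds is
$$A=2^rMI+2^r\sum_{j,m}(z_{jm}z_{jm}^*+v_mv_m^*)\preceq2^rM(1+2+1)I\preceq\frac NdI .$$
Hence $\frac NdI-A$ is positive semidefinite, and its trace is the integer $N'=N-2^{r+1}dM\ge d$. Its eigenvalues, padded with zeros to length $N'$, majorize $(1,\dots,1)$. By the Schur–Horn theorem [11], it is the frame operator of $N'$ unit vectors. Appending these vectors gives a unit-norm tight frame.

Let $n(j,m)$ be the last index of the $m$th pair in round $j$. It is a multiple of $2^r$ because $M$ is even. Put $R=\alpha_rM^r$. By Lemma 3.3, $s_n$ returns to zero at the end of each round, and
$$s_{n(j,m)}=R\epsilon_j+\frac\delta\kappa\,p_m .$$
Give $n(j,m)$ the weight $w_m$ in Definition 3.1. Then $a_j=R\epsilon_j$ and $a_j'=\epsilon_j/R$. By (3.1), the $j$th coordinate of $x-Fq$ is
$$\frac\delta R\sum_mw_m\,\psi\Big(\frac12+\frac{Rx_j}\delta+\Big\langle\frac{Px}\kappa,p_m\Big\rangle\Big).$$
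Now (3.2) and $M\ge N/(2^{r+3}d)$ give the first bound. For an arbitrary scheme, (2.1) bounds each coordinate of the error by $\|u\|_\infty/R$, which gives the second. $\square$

**Corollary 4.2.** *Let $d\ge2$ and let $K\subset\mathbb R^d$ be compact with $0\notin K$. There are unit-norm tight frames and duals for which the classical scheme has error $\mathcal O(N^{-r-\frac12-\frac1{2d}})$ uniformly on $K$. If $K$ misses a hyperplane through the origin, for instance if $K$ is convex, they can be chosen to give $\mathcal O(N^{-r-1})$.*

*Proof.* Let $P$ be the identity in the first case, and the projection onto the normal of the hyperplane in the second. Take $\kappa=\min_K\|Px\|$. $\square$

We next obtain the gain within the class of frames treated in [3]. The path will pause and then restart very slowly. The direction of the restart turns with time, so that no nonzero signal stays orthogonal to it.

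**Theorem 4.3.** *Let $r,d\ge1$. There are a $C^\infty$ frame path $E$ in $\mathbb R^d$ and vernier duals $F_N$ of $E_N$, for all large $N$, with the following properties for the classical scheme of any fixed step size.*

(i) *For every $x\in\mathbb R^d$,*
$$\|x-F_Nq\|=\mathcal O(N^{-r-1}\log^5N).$$
*The constant depends on $x$, and is uniform on compact subsets of $\{x_1\ne0\}$.*

(ii) *If $x$ is random with any density, the root MSE of the Sobolev dual of $E_N$ has exact order $N^{-r}$. For almost every $x$, the error of the Sobolev dual is not $o(N^{-r})$.*

*Proof.* The construction will not depend on $\delta$, so by rescaling $x$ we may take $\delta=1$. Define a $C^\infty$ curve by $h(\tau)=0$ for $\tau\le0$ and
$$h(\tau)=e^{-1/\tau}\big(1,\tau^{1/d},\dots,\tau^{(d-1)/d}\big)\qquad(\tau>0).$$
Fix $0<t_1<\dots<t_d<1$ and a small $\tau_0>0$. Choose a $C^\infty$ curve $\Gamma$ with $\Gamma=0$ on $[0,\tau_0]$ and
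$$\Gamma(t_j+\tau)=\epsilon_j+h(\tau)\qquad(|\tau|\le\tau_0).$$
We require the complement of $[0,\tau_0]$ and of the plateaus $[t_j-\tau_0,t_j]$ to consist of finitely many intervals, on the interior of each of which $\Gamma$ is analytic and nonconstant. This is achieved by blending consecutive pieces with the usual smooth step function.

Put $E=\Gamma^{(r)}$. If $\langle x,E\rangle\equiv0$, then $\langle x,\Gamma\rangle\equiv0$ and so $x=0$. Thus the components of $E$ are independent, and Riemann sums show that $E_N$ is a frame for large $N$. Lemma A.1 gives constants $\mu_i$ such that
$$s_n=N^r\Gamma(n/N)+\sum_{i=1}^r\mu_iN^{r-i}\Gamma^{(i)}(n/N)+\mathcal O(1/N). \tag{4.1}$$

*The duals.* Put $\Lambda=\log^3N$ and $\eta=N^{-1}\log^5N$. Define $\tau_N$ by $N^re^{-1/\tau_N}=\Lambda$, so that $\tau_N\sim1/(r\log N)$. Let $I_j$ consist of the multiples $n$ of $2^r$ with
$$n/N=t_j+\tau_N+\tau_N^2z_n,\qquad0\le z_n\le1 .$$
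Within $I_j$, the $z_n$ are equally spaced with spacing $\mathcal O(\eta/\Lambda)$. Take $w_n$ proportional to $w(z_n)$, where $w(z)=\exp(-1/(z(1-z)))$.

We have $h^{(i)}(\tau)=\mathcal O(\tau^{-2i}e^{-1/\tau})$ and
$$N^re^{-1/(\tau_N+\tau_N^2z)}=\Lambda e^{z/(1+\tau_Nz)}.$$
So (4.1) gives
$$s_n=N^r\epsilon_j+N^rh(\tau_N+\tau_N^2z_n)+\mathcal O(\eta)\qquad(n\in I_j). \tag{4.2}$$
Hence $a_j=N^r\epsilon_j+\mathcal O(\Lambda)$. The vernier dual is therefore defined for large $N$, and $\|a_j'\|=\mathcal O(N^{-r})$.

*Proof of (i).* It suffices to show that each bracket in (3.1) is $\mathcal O(\eta)$. For $x=0$ the brackets vanish. Otherwise let $x_i$ be the first nonzero coordinate of $x$, and put
$$\varphi(z)=N^r\langle x,h(\tau_N+\tau_N^2z)\rangle,\qquad\lambda=x_i\Lambda\tau_N^{(i-1)/d}.$$
Then $|\lambda|=\mathcal O(\Lambda)$ and $|\lambda|/\log^2N\to\infty$. The function $\varphi/\lambda$ is holomorphic on $|z|<2$, is real on the real axis, and converges uniformly to $e^z$.

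Let $l$ be an integer with $l\lambda>0$. In $\int_0^1w(z)e^{2\pi\mathrm il\varphi(z)}\,dz$, move the contour to $z=t+\mathrm i\sigma$, where $\sigma=t(1-t)$. This is allowed because $|w|\le1$ in the region swept out. On the new contour, for large $N$,
$$|w(z)|\le e^{-1/(2\sigma)},\qquad\operatorname{Im}(\varphi(z)/\lambda)\ge\sigma/2 .$$
The integrand is thus at most $\exp(-1/(2\sigma)-\pi l\lambda\sigma)\le\exp(-\sqrt{2\pi l\lambda})$ in modulus. The case $l\lambda<0$ follows by conjugation. Summing the Fourier series of $\psi$, we obtain, uniformly in $\theta$,
$$\int_0^1w(z)\psi(\theta+\varphi(z))\,dz=\mathcal O\big(e^{-\sqrt{|\lambda|}}\big)=\mathcal O(1/N).$$
The last integrand has variation $\mathcal O(\Lambda)$. Passing to a Riemann sum gives
$$\sum_{n\in I_j}w_n\psi(\theta+\varphi(z_n))=\mathcal O(\eta).$$

Take $\theta=\frac12+N^rx_j$. By (4.2), the phases in (3.1) differ from $\theta+\varphi(z_n)$ by $\mathcal O(\eta)$. This changes $\psi$ by $\mathcal O(\eta)$, unless $\theta+\varphi(z_n)$ is within $\mathcal O(\eta)$ of an integer. Since $|\varphi'|\asymp|\lambda|$ on $[0,1]$, the exceptional $z_n$ lie in $\mathcal O(|\lambda|)$ intervals of length $\mathcal O(\eta/|\lambda|)$. Their total weight is $\mathcal O(\eta+|\lambda|\eta/\Lambda)=\mathcal O(\eta)$. All of these estimates are uniform on compact subsets of $\{x_1\ne0\}$, so (i) follows.

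*Proof of (ii).* The matrix $H=\int_0^1\Gamma\Gamma^*\,dt$ is positive definite, and $SS^*=N^{2r+1}(H+o(1))$ by (4.1). If $\tilde x$ is the Sobolev reconstruction, then uniformly in $x$,
$$N^r(x-\tilde x)=H^{-1}\frac1N\sum_n\Gamma(n/N)u_n+o(1). \tag{4.3}$$
In particular, the left side is bounded.

Let $\chi=\sin(4\pi N^rx_1)$. Fix $t$ with $\Gamma(t)\ne0$, and put $n=\lceil tN\rceil$. By the Riemann–Lebesgue lemma, $\langle x,s_n\rangle$ is asymptotically uniform modulo one. We may therefore find the limit of $\mathbb E[\chi u_n]$ term by term from the Fourier series of $\psi$.

The limit is zero unless $l\Gamma(t)=2\epsilon_1$ for some integer $l$. Outside the first plateau this happens for only countably many $t$. Inside that plateau, $s_n=N^r\epsilon_1+\mathcal O(1/N)$ and $2\theta_n\in\mathbb Z$, so the second harmonic gives the limit $-1/(4\pi)$. By (4.3) and dominated convergence,
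$$\mathbb E\big[\chi\,N^r(x-\tilde x)\big]\longrightarrow-\frac{\tau_0}{4\pi}H^{-1}\epsilon_1\ne0 .$$
This proves the statement about the MSE. If the error were $o(N^{-r})$ on a set of positive measure, a density supported on that set would make the limit zero. $\square$

## 5. Lower bounds for arbitrary decoders

A *decoder* is any map $\mathcal D$ from output sequences to $\mathbb R^d$. Counting cells to obtain the exponent $r+1$ is the method of Thao and Vetterli [17]. We need a local version, valid for all bounded frames and sharp in $d$.

**Theorem 5.1.** *Fix a bounded frame of $N$ vectors in $\mathbb R^d$ and a decoder $\mathcal D$ for the classical scheme. Put $\varrho=\delta\sqrt d\,(d/N)^r$. There is a nonzero subspace $V$ such that, in every ball of radius $\varrho$ in a translate of $V$, at least half of the points by volume satisfy*
$$\|x-\mathcal D(q)\|\ge c_r\,\delta\sqrt d\,(d/N)^{r+1}.$$

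*Proof.* Take $\delta=1$ and $L=\lceil2rN/d\rceil\le3rN/d$. Consider the vectors $\Delta^{-i}e_n$ with $1\le i\le r$ and $n\le N$ a positive multiple of $L$. There are at most $d/2$ of them. Choose $V$ of dimension $m=\lceil d/2\rceil$ orthogonal to all of them. After projection onto $V$, all $r$ partial sums restart from zero at each multiple of $L$. Hence $\|P_Vs_n\|\le L^r$ for every $n$.

Let $B$ be an open ball as in the statement. By Lemma 2.2, $q$ is constant on each cell into which $B$ is cut by the hyperplanes $\langle x,s_n\rangle+\theta_n=l$, where $l\in\mathbb Z$ and $P_Vs_n\ne0$.

The number of cells is at most the number of subfamilies, including the empty one, that have independent normals in $V$ and a common point in $B$. This follows by induction, since adding a new hyperplane creates one cell for each cell induced on it.

Fix a set of $j$ indices $n$, where $1\le j\le m$. The possible labels $l$ form lattice points in an ellipsoid in $\mathbb R^j$ whose semiaxes satisfy
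$$\sum_i\sigma_i^2\le j\varrho^2L^{2r}\le C_rjm .$$
The unit cubes centered at these points lie in the concentric ellipsoid with semiaxes $(2\sigma_i^2+j/2)^{1/2}$. The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. By the arithmetic–geometric mean inequality, the number of lattice points is at most $(C_rm/j)^{j/2}\le C_r^m$, after enlarging $C_r$.

There are at most $(eN/m)^m$ index sets, so there are at most $(C_rN/d)^m$ cells. Up to a null set, the points decoded with error less than $\varepsilon$ are covered by that many $m$-dimensional balls of radius $\varepsilon$. For $\varepsilon=d\varrho/(2C_rN)$, these balls cover at most half of $B$. $\square$

**Corollary 5.2.** *For the classical scheme the following hold.*

(i) *Let $d\ge2$ and $K=\{\|x\|\le1,\ |x_1|\ge1/2\}$. For large $N$, the infimum of $\sup_K\|x-\mathcal D(q)\|$ over bounded frames and all decoders lies between $c_r$ and $C_r$ times $\delta\sqrt d\,(d/N)^{r+1}$. So does the infimum over unit-norm tight frames and their duals.*

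(ii) *For any sequence of bounded frames and decoders, almost every $x$ satisfies*
$$\limsup_{N\to\infty}N^{r+1}\|x-\mathcal D_N(q)\|\ge c_r\delta d^{r+3/2}.$$

*Proof.* Part (i) combines Theorems 4.1 and 5.1.

If (ii) fails, there is a bounded set of positive measure on which the error is below the bound of Theorem 5.1 for all $N\ge N_1$. Let $x$ be uniform on this set, and let $z$ be independent and uniform in the unit ball of $V$. By continuity of translation in $L^1$, the law of $x+\varrho z$ tends to that of $x$ in total variation. But $x+\varrho z$ lies outside the set with probability at least $1/2$, a contradiction. $\square$

Thus Theorem 4.3(i) is optimal up to the logarithmic factor. Combined with [3, Theorem 5.4], the corollary also shows that the Sobolev dual of a frame path never loses more than one order.

The exponent cannot be improved by passing to the other usual quantization rules, such as the one-bit rules of [6].

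**Proposition 5.3.** *Suppose that an $r$th order scheme has alphabet in a translate of $\delta\mathbb Z$, and that its output is determined by the signs of finitely many fixed affine functions of $(y_n,u_{n-1},\dots,\Delta^{r-1}u_{n-1})$. Fix a nondegenerate segment of signals on which it is stable for all bounded frames. Then every bounded frame and every decoder have error at least $cN^{-r-1}$ on half of the segment, where $c>0$ depends only on the scheme and the segment.*

*Proof.* Fix $n$. The vector $(\Delta^{-i}q_{n-1})_{i=1}^r$ lies in a translate of $\delta\mathbb Z^r$ that does not depend on $x$. By stability it stays within a bounded distance of $(\Delta^{-i}y_{n-1})_{i=1}^r$, which traces a segment of length $\mathcal O(N^r)$. So it takes $\mathcal O(N^r)$ values.

For each of these values, the functions that determine $q_n$ become affine functions of $x$. Each of them vanishes identically on the segment or has at most one zero there. Remove these zeros for all $n$. There remain $\mathcal O(N^{r+1})$ intervals, and induction on $n$ shows that $q$ is constant on each. The claim follows. $\square$

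## 6. Mean squared error of Sobolev duals without white noise

We now show that no dual gains anything asymptotically when the direction of $s_n$ keeps turning. For a $C^1$ frame path $E$, put
$$\Gamma(t)=\int_0^t\frac{(t-\tau)^{r-1}}{(r-1)!}E(\tau)\,d\tau,\qquad\gamma(t)=\frac{r!\,\Gamma(t)}{t^r}=\int_0^1r(1-\sigma)^{r-1}E(t\sigma)\,d\sigma .$$
The matrix $H=\int_0^1\Gamma\Gamma^*\,dt$ is positive definite. Our hypothesis is that for some $c>0$,
$$\|\gamma(t)\wedge\gamma(t')\|\ge c|t-t'|\qquad(0\le t,t'\le1). \tag{6.1}$$
It plays the role that pairwise linear independence plays for scalar quantization with small step size in [19]. Here the step size is fixed.

**Theorem 6.1.** *Let $r\ge2$, and let $E$ be a $C^1$ frame path satisfying (6.1). Suppose that $x$ has a compactly supported Riemann integrable density $p$, and is quantized by the classical scheme. Then the MSE of the Sobolev dual of $E_N$, and the infimum of the MSE over all duals of $E_N$, both equal*
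$$(1+o(1))\,\frac{\delta^2}{12}\operatorname{tr}(H^{-1})\,N^{-2r-1}.$$

*Proof.* Take $\delta=1$. The MSE is linear and monotone in $p$. For the upper bound we may therefore assume that $p\in C_c^\infty$.

For the lower bound we may assume in addition that $p$ is positive exactly on an open ball $B$, and that $B$ is tangent to none of the countably many hyperplanes $\langle x,b_nE(0)\rangle\in\frac12\mathbb Z$. Indeed, a Riemann integrable density can be approximated from below in $L^1$ by finite sums of multiples of such densities. We write $\|\cdot\|_p$ for the norm of $L^2(p\,dx)$.

By Lemma A.2, $SS^*=N^{2r+1}(H+o(1))$, and for large $N$,
$$\|s_n\|\asymp n^r,\qquad\operatorname{dist}(s_n,\mathbb Rs_m)\ge cn^r/N\quad(m\ne n). \tag{6.2}$$

*Step 1: correlations.* Let $\phi$ be bounded, $1$-periodic and of mean zero, and let $\chi$ be bounded. For every positive integer $a$,
$$\big|\mathbb E[\phi(\langle x,s\rangle)\chi(\langle x,s'\rangle)]\big|\le C_a\|\phi\|_\infty\|\chi\|_\infty\operatorname{dist}(s,\mathbb Rs')^{-a}. \tag{6.3}$$
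To see this, integrate by parts $a$ times along the component of $s$ orthogonal to $s'$.

Put $n_0=\lfloor N^{2/3}\rfloor$. For $n>n_0$ we have $n^r/N\ge N^{1/3}$. Hence, for every $a$,
$$\mathbb Eu_n^2=\tfrac1{12}+\mathcal O(N^{-a}),\qquad\mathbb Eu_nu_m=\mathcal O(N^{-a})\qquad(n>n_0,\ m\ne n). \tag{6.4}$$
By (2.1), the $j$th coordinate of the error of a dual has the form $f=\sum_nv_nu_n$, where $\sum_nv_ns_n=\epsilon_j$. Write $f=f_0+f_1$, with $f_0$ containing the terms $n\le n_0$.

*Step 2: the Sobolev dual.* Here $|v_n|\le Cn^rN^{-2r-1}$, so
$$\|f_0\|_\infty\le Cn_0^{r+1}N^{-2r-1}=o(N^{-r-1/2}).$$
Also $\sum_nv_n^2=((SS^*)^{-1})_{jj}$. Applying (6.4) and summing over $j$ gives the upper bound.

*Step 3: the coefficients of an arbitrary dual.* Let $\rho_n$ be the density of $\langle x,s_n\rangle+\theta_n$ modulo one. By (6.2) and the rapid decay of $\hat p$, these densities are uniformly bounded in $C^2$. For the same reason, $\rho_n(0)\ge1/2$ for all $n$ beyond a constant independent of $N$.

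For each of the finitely many remaining $n$ we have $s_n\to b_nE(0)$. By the choice of $B$, for large $N$ either $\rho_n(0)$ is bounded below or $u_n$ is affine on $B$. Let $J$ be the set of indices of the second kind, and put $\ell=\sum_{n\in J}v_nu_n$.

For $n\notin J$, let $\phi_n=\sin(2\pi N^2(\langle x,s_n\rangle+\theta_n))$. Two integrations by parts give
$$\mathbb E\phi_nu_n=-\frac{\rho_n(0)}{2\pi N^2}+\mathcal O(N^{-4}).$$
By (6.2) and (6.3), $\mathbb E\phi_nu_m=\mathcal O(N^{-a})$ for $m\ne n$. Since $\ell$ is affine on $B$, we also have $\mathbb E\phi_n\ell=\mathcal O(N^{-a})\|\ell\|_p$.

Put $Z=\sum_{n\notin J}|v_n|$, so that $\|\ell\|_p\le\|f\|_p+Z$. Testing $f$ against each $\phi_n$ gives
$$Z\le CN^3\big(\|f\|_p+N^{-a}Z\big).$$
Hence $Z+\|\ell\|_p\le CN^3\|f\|_p$. Moreover, $\mathbb Eu_n\ell=\mathcal O(N^{-a})\|\ell\|_p$ for $n>n_0$. With (6.4) we obtain, uniformly over all duals,
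$$(1+o(1))\|f\|_p^2=\|f_0\|_p^2+\frac1{12}\sum_{n>n_0}v_n^2. \tag{6.5}$$

*Step 4: the lower bound.* Put $a_0=\sum_{n\le n_0}v_ns_n$. On each chord of $B$ parallel to $a_0$, the function $f_0$ is piecewise affine with slope $\|a_0\|$ and has $\mathcal O(n_0^{r+1})$ pieces. A piece of length $l$ contributes at least $\|a_0\|^2l^3/12$ to $\int f_0^2$. Integrating over the chords of a smaller concentric ball gives
$$\|a_0\|\le Cn_0^{r+1}\|f_0\|_p .$$

We may assume that $\|f\|_p=\mathcal O(N^{-r-1/2})$. Then (6.5) gives $a_0=o(1)$, because $2(r+1)/3<r+1/2$. Thus $\sum_{n>n_0}v_ns_n=\epsilon_j+o(1)$. Comparing with the solution of least norm of this equation, we find
$$\sum_{n>n_0}v_n^2\ge\big((H^{-1})_{jj}+o(1)\big)N^{-2r-1}.$$
Insert this in (6.5) and sum over $j$. $\square$

**Example 6.2.** Let $E(t)=(\cos2\pi t,\sin2\pi t)$ and $r\ge3$. We verify (6.1). Write $\Gamma_j$ for the $j$-fold integral of $E$, and put $W_j(t,t')=\det(\Gamma_j(t),\Gamma_j(t'))$. Since $\Gamma_1(t)=\pi^{-1}\sin\pi t\,(\cos\pi t,\sin\pi t)$, we have $W_1>0$ for $0<t<t'<1$. Also
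$$W_{j+1}(t,t')=\int_0^t\!\int_t^{t'}W_j(\tau,\tau')\,d\tau'\,d\tau .$$
So $W_j>0$ for $j\ge2$ and $0<t<t'\le1$.

The function $\det(\gamma(t),\gamma(t'))/(t'-t)$ extends continuously to $0\le t\le t'\le1$, and is positive for $0<t<t'$. For $t=t'>0$ it is a positive multiple of $\int_0^tW_{r-1}(\tau,t)\,d\tau>0$. For $t=0<t'$ it is positive because the second component of $\Gamma_r(t')$ is positive. At $t=t'=0$ it equals $2\pi/(r+1)$. Compactness gives (6.1).

A path satisfies (6.1) whenever one of its linear images does. So for $r\ge3$, Theorem 6.1 applies to every $C^1$ frame path whose components span a space containing $\cos2\pi t$ and $\sin2\pi t$. This includes the standard harmonic frames.

## Appendix

**Lemma A.1.** *Let $\Gamma\in C^\infty[0,1]$ vanish near $0$, and let $e_n=\Gamma^{(r)}(n/N)$. Then (4.1) holds uniformly in $n$, with $\mu_i$ the Taylor coefficients of $(z/(1-e^{-z}))^r$.*

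*Proof.* Extend $\Gamma$ by zero to the left, and put $\tilde s_n=\sum_{i=0}^r\mu_iN^{r-i}\Gamma^{(i)}(n/N)$, where $\mu_0=1$. We have
$$(1-e^{-z})^r\sum_{i=0}^r\mu_iz^i=z^r+\mathcal O(z^{2r+1}).$$
Taylor's theorem therefore gives $\Delta^r\tilde s_n=e_n+\mathcal O(N^{-r-1})$. Summing $r$ times gives $s_n-\tilde s_n=\mathcal O(1/N)$. $\square$

**Lemma A.2.** *If $E$ is a $C^1$ frame path, then $s_n=b_n(\gamma(n/N)+o(1))$ uniformly in $n$. If (6.1) also holds, then (6.2) holds for large $N$.*

*Proof.* Put $\bar s_n=s_n/b_n$. We claim that, uniformly in $n<N$,
$$N(\bar s_{n+1}-\bar s_n)=\gamma'(n/N)+o(1). \tag{A.1}$$
Both sides are linear in $E$, so we may treat scalar functions. First let $E(t)=t^j$. Summing the sequence $n(n+1)\cdots(n+i-1)$ a total of $r$ times and dividing by $b_n$ gives
$$\frac{i!\,r!}{(i+r)!}(n+r)\cdots(n+r+i-1).$$
Hence $N^j\bar s_n$ is a polynomial in $n$ of degree $j$, with leading coefficient $j!\,r!/(j+r)!$. Since $\gamma(t)=j!\,r!\,t^j/(j+r)!$, (A.1) holds for polynomials.

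For general $E$, summation by parts gives
$$\bar s_n=E(1/N)+\sum_{i=1}^{n-1}\frac{b_{n-i}}{b_n}\Big(E\big(\tfrac{i+1}N\big)-E\big(\tfrac iN\big)\Big).$$
The coefficients $b_{n-i}/b_n=\prod_{l=0}^{r-1}(1-i/(n+l))$ increase with $n$. The case $E(t)=t$ shows that their total increase from $n$ to $n+1$ is $1/(r+1)$. Thus both $N\|\bar s_{n+1}-\bar s_n\|$ and $\|\gamma'\|_\infty$ are at most $\|E'\|_\infty$. Approximating $E$ by polynomials in $C^1$ proves (A.1).

Since $\bar s_1=E(1/N)$, summing (A.1) gives the first assertion. It also gives
$$\bar s_m\wedge\bar s_n=\bar s_m\wedge(\bar s_n-\bar s_m)=\gamma(m/N)\wedge\gamma(n/N)+o(|n-m|/N).$$
Under (6.1), $\gamma$ never vanishes, and this wedge product has norm at least $c/(2N)$ for $m\ne n$ and large $N$. Finally,
$$\operatorname{dist}(s_n,\mathbb Rs_m)=b_n\|\bar s_m\wedge\bar s_n\|/\|\bar s_m\|,$$
which gives (6.2). $\square$
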